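# Nonnegative unbiased estimators of variance-based sensitivity indices: existence and minimal number of model runs

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-based sensitivity indices are nonnegative, but their unbiased estimates often are not. For independent continuous inputs, we determine when this can be avoided, allowing adaptive, randomized and nonlinear estimators that observe the model and all its derivatives. First, we prove that a linear combination of variance components has a nonnegative unbiased estimator using at most $N$ runs if and only if it is the mean square of a random pick-freeze contrast of $N$ model values. Second, we show that the smallest $N$ is $2^k$ for a total-interaction variance of order $k$, and $2d$ for a non-normalized Shapley effect or for the non-additive variance of a model with $d$ inputs. Third, for single-output models with no known bound, we characterize all functions of the variance components that have such an estimator with an almost surely finite number of runs. First-order variances have none, and no nonzero linear index has one based on derivatives alone. Finally, when a linear index has such an estimator and the output has a finite moment of order above four, any unbiased quadratic pick-freeze estimator can be made nonnegative without bias and without increasing its asymptotic variance or cost.

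*Keywords:* Bernoulli factories, Derivatives, Generalized sensitivity indices, Nonnegative estimators, Shapley effects.

## 1. Introduction

Sobol' indices ([1]), generalized sensitivity indices (GSIs) for multivariate outputs ([2; 3]) and Shapley effects ([4]) are built from the variances of the Hoeffding components of a model. Many of their unbiased estimators are bilinear and can take negative values. This is the case for the derivative-based estimators of Lamboni [3], who reports small negative estimates and notes that GSIs based on the Frobenius norm avoid them. It is also the case for recent unbiased estimators of Shapley effects ([5; 6]). Taking a norm or a positive part restores the sign, but it creates a bias that averaging over replications does not remove.

Nonnegative unbiased estimators are known for the total-effect variance ([7]) and the total-interaction variance ([8; 9]), and the estimators in [10] keep the first-order estimate below the total one. The closest earlier work is Owen's study of quadratic pick-freeze estimators [11]. It shows that a nonzero sum of squares always gives weight to the interaction of highest order, so it cannot be unbiased for a first-order variance. Related results for quadratic estimators in linear models go back to [12; 13]. These results do not say whether derivatives, adaptive designs or nonlinear formulas can do better, or how many runs are needed.

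In this paper, we answer these questions for independent continuous inputs. First, we show that for linear indices and a fixed budget, derivatives, adaptivity and nonlinearity give nothing beyond a squared contrast of model values. Second, we compute the minimal budget of the usual indices. This yields what is, to our knowledge, the first nonnegative unbiased estimator of a Shapley effect, and its $2d$ runs are optimal. Third, we give a necessary and sufficient condition for arbitrary, possibly nonlinear, indices of a single output when the budget is random and no bound on the model is known. Finally, under a moment condition, we show that nonnegativity costs nothing asymptotically for the linear indices that allow it.

Several tools come from other fields. Signed distributions with nonnegative small marginals are the Sherali–Adams certificates of query complexity in expectation ([14]), and their construction from local Gaussian vectors appears in [15]. Our cones are analogues of the factor-width cones of [16]. The existence theorem is modeled on the Bernoulli factory theorem ([17; 18]), and the impossibility proofs use the rare-modification argument of Jacob and Thiery [19]. The last three works concern independent observations, whereas our estimators choose where to run the model.

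Section 2 defines the indices and the estimators. Section 3 treats fixed budgets, and Section 4 treats random budgets. Section 5 gives an algorithm and the large-sample result, and Section 6 concludes. Proofs are in the appendices.

### Notation

Let $d\ge2$ and $D=\{1,\dots,d\}$. For $u\subseteq D$, we write $\bar u=D\setminus u$, and we split the inputs as $\mathbf X=(\mathbf X_u,\mathbf X_{\sim u})$. The vectors $\mathbf X^{(1)},\mathbf X^{(2)},\dots$ are independent copies of $\mathbf X$. A model with $n$ outputs is written $\mathbf f$, and $f$ has one output. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ stand for the $L^2$ norm and the Frobenius norm. Unless stated otherwise, we assume:

A1: the inputs are independent, and $X_j$ has a positive continuous density on an open interval $\Omega_j$;

A2: the outputs have finite second moments.

We write $\mathcal S$ for the smooth functions on $\Omega=\prod_j\Omega_j$ that are bounded together with each of their derivatives. For an integer $r\ge0$, $\mathcal S_r\subset\mathcal S$ is the subset in which all derivatives of orders $0,\dots,r$ are bounded by one.

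## 2. Sensitivity indices and their estimators

### 2.1. Hoeffding decomposition and linear indices

The Hoeffding decomposition ([20]) is $\mathbf f=\sum_{u\subseteq D}\mathbf f_u(\mathbf X_u)$, where $\mathbf f_u$ has mean zero in each of its variables. For one output, we write $s(f)=(\mathbb V[f_u])_{u\ne\emptyset}$. For any vector $s$ indexed by the non-empty subsets of $D$, we put

$$s_u^{sup}=\sum_{v\supseteq u}s_v. \tag{2.1}$$

Thus $s_u^{sup}(f)$ is the total-interaction variance of $\mathbf X_u$.

**Definition 1.** *Let $c=(c_u)_{u\subseteq D}$ be real coefficients with $c_\emptyset=0$. The associated linear index is*

$$\Sigma_c(\mathbf f)=\sum_u c_u\mathbb V[\mathbf f_u], \tag{2.2}$$

*written $\theta_c(f)$ for one output. We call $c$ upward positive if $c\ge0$, and if $c_u>0$ implies $c_v>0$ for all $v\supseteq u$.*

The first-order, total-effect and total-interaction covariance matrices have the form (2.2); see Table 1. The numerators of the two types of GSIs in [3] are $\mathrm{Tr}(\Sigma_c)$ and $\|\Sigma_c\|_F$. Further examples are

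$$\mathrm{Sh}_u=\sum_{v\supseteq u}\frac{s_v(f)}{|v|-|u|+1},\qquad \theta_{>\ell}=\sum_{|v|>\ell}s_v(f). \tag{2.3}$$

The first is the Shapley effect when $u=\{j\}$ ([4]), and the Shapley–Owen interaction effect otherwise ([21]). The second is the error of the best approximation of $f$ with interactions of order at most $\ell$.

We define the Möbius coefficients $m_v(c)$ by $c_u=\sum_{v\supseteq u}m_v(c)$. Then

$$\theta_c(f)=\sum_v m_v(c)\,\mathbb E\big[f(\mathbf X^{(1)})f(\mathbf X_v^{(1)},\mathbf X_{\sim v}^{(2)})\big].$$

By drawing $v$ at random, every linear index can therefore be estimated without bias from two runs, if negative values are accepted.

### 2.2. Nonnegative unbiased estimators

A *run* at $\mathbf x$ returns the model value and all its partial derivatives at $\mathbf x$. An *estimator* is a measurable procedure that draws a random seed and performs runs at points that may depend on the seed and on the earlier answers. It stops after an almost surely finite number $R$ of runs. It may use the input distribution freely.

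**Definition 2.** *An estimator $\widehat\Theta$ is nonnegative unbiased (NU) for a functional $\Theta$ on a class of models if, for every $f$ in that class, $\widehat\Theta(f)\ge0$ almost surely and $\mathbb E[\widehat\Theta(f)]=\Theta(f)$.*

Our lower bounds hold on smooth classes. Our constructions use model values only.

### 2.3. Squared contrasts

For a label $a\in\mathbb N^d$, let $\mathbf X^a=(X_1^{(a_1)},\dots,X_d^{(a_d)})$. A *design* is a finitely supported function $\lambda:\mathbb N^d\to\mathbb R$. We put

$$L_\lambda\mathbf f=\sum_a\lambda(a)\mathbf f(\mathbf X^a),\qquad c_u(\lambda)=\sum_{a,b}\lambda(a)\lambda(b)\mathbb 1_{[a_u=b_u]}\ge0 .$$

As in [11], we have

$$\mathbb E\big[(L_\lambda\mathbf f)(L_\lambda\mathbf f)^T\big]=\sum_uc_u(\lambda)\,\mathbb E[\mathbf f_u\mathbf f_u^T]. \tag{2.4}$$

When $c_\emptyset(\lambda)=0$, the weights sum to zero and $L_\lambda\mathbf f$ is a contrast. Let $\mathcal C_N$ be the convex cone generated by the vectors $c(\lambda)$ of designs with at most $N$ points.

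**Lemma 1.** *Let $c$ be as in Definition 1.*

*(i) The cone $\mathcal C_N$ is closed. If $c\in\mathcal C_N$, then $\Sigma_c$ has an unbiased estimator $(L_\lambda\mathbf f)(L_\lambda\mathbf f)^T$, where $\lambda$ is drawn from finitely many designs with at most $N$ points.*

*(ii) If $c\in\mathcal C_N$, then $\sum_v|m_v(c)|\le Nc_D$.*

*(iii) If $c$ is upward positive, then $c\in\mathcal C_N$ for some $N$.*

**Proof.** See Appendix A. □

## 3. Estimators with a fixed number of runs

Theorem 1 shows that squared contrasts achieve everything that is possible with a given budget. This remains true when bounds on the model and on finitely many of its derivatives are known.

**Theorem 1.** *Assume A1, and let $N\ge1$ and $r\ge0$ be integers. For a linear index, the following statements are equivalent.*

*(i) The index $\theta_c$ has an NU estimator on $\mathcal S_r$ with $R\le N$.*

*(ii) We have $c\in\mathcal C_N$.*

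*(iii) For every $n$, the matrix $\Sigma_c$ has a positive semidefinite estimator that uses $N$ non-adaptive model values and is unbiased under A2.*

**Proof.** See Appendix B. □

Let $N^*$ be the smallest such $N$. Theorem 1 and Lemma 1 give a lower bound that holds for every NU estimator with a fixed budget: for $c\neq 0$,

$$N^*\ge\frac1{c_D}\sum_v|m_v(c)|, \tag{3.5}$$

where $N^*=\infty$ if $c_D\le0$. Theorem 2 shows that this bound is attained by the usual indices.

**Theorem 2.** *Assume A1.*

*(i) Let $u\ne\emptyset$, and let $S$ be a random subset of $\bar u$ such that $\mathbb P(S=\bar u)=1/p$ for an integer $p$. The index $\sum_{v\supseteq u}\mathbb P(v\setminus u\subseteq S)\,s_v(f)$ has $N^*=2^{|u|}p$. In particular,*

$$N^*(s_u^{sup})=2^{|u|},\qquad N^*(\mathrm{Sh}_j)=2d,\qquad N^*(\mathrm{Sh}_u)=2^{|u|}(d-|u|+1). \tag{3.6}$$

*(ii) Let $1\le\ell<d$, and let $q\ge d$ be a prime power. Then*

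$$1+\sum_{i=0}^{\ell}\binom di\binom{d-i-1}{\ell-i}\le N^*(\theta_{>\ell})\le2q^\ell. \tag{3.7}$$

*Hence $N^*(\theta_{>\ell})$ is of order $d^\ell$ for fixed $\ell$, and $N^*(\theta_{>2})\sim2d^2$.*

*(iii) We have $N^*(\theta_{>1})=2d$. If $d\ge3$ and $d-1$ is a power of two, then $N^*(\theta_{>2})=2(d-1)^2$.*

**Proof.** See Appendix C. □

The first equality in (3.6) shows that the formula of Liu and Owen [8] uses the fewest possible runs, even when cross-derivatives are available at no cost.

## 4. Estimators with a random number of runs

### 4.1. Characterization of the estimable indices

We now require only that $R<\infty$ almost surely, and we consider any index $\Phi(s(f))$. Here $\Phi$ is an arbitrary function from $[0,\infty)^{2^d-1}$ to $[0,\infty)$. The answer is governed by the total-interaction variances.

**Theorem 3.** *Assume A1. The index $\Phi(s(f))$ has an NU estimator on $\mathcal S$ if and only if both of the following conditions hold.*

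*C1: for every $s$ and $\delta>0$, there is $\varepsilon>0$ such that $\Phi(t)\ge\Phi(s)-\delta$ whenever*

$$t_u+\varepsilon\,t_u^{sup}\ge(1-\varepsilon)s_u\quad\text{for all }u\ne\emptyset. \tag{4.8}$$

*C2: for every $s$ with $\Phi(s)>0$, there are $\gamma,K>0$ such that $\Phi(t)\ge\gamma\tau^K$ whenever $0<\tau\le1$ and $t_u^{sup}\ge\tau$ for all $u$ with $s_u>0$.*

*In that case, there is an estimator that is NU for all models satisfying A2, uses model values only, and has a uniformly bounded expected number of runs.*

**Proof.** See Appendices D and E. □

Condition C1 implies that $\Phi$ is nondecreasing and lower semicontinuous. The terms $t_u^{sup}$ appear because finitely many runs cannot rule out that an apparent effect of $\mathbf X_u$ belongs to a larger interaction. For linear indices and both types of GSIs, the criterion is simpler.

**Corollary 1.** *Assume A1, and let $c\ge0$ and $n\ge1$. The following statements are equivalent:*

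*(i) $c$ is upward positive;*

*(ii) $N^*(\theta_c)<\infty$;*

*(iii) $\mathrm{Tr}(\Sigma_c)$ has an NU estimator on $\mathcal S^n$;*

*(iv) $\|\Sigma_c\|_F$ has an NU estimator on $\mathcal S^n$.*

**Proof.** See Appendix E. □

Thus, the numerators of the total and total-interaction GSIs of both types have NU estimators. Those of the first-order GSIs of $\mathbf X_u$, with $\emptyset\ne u\ne D$, have none.

**Remark 1.** The proof of C1 uses only models with components $s$ and $t$, so it also applies when constant models are excluded. A nondecreasing, scale-invariant function is constant on the open orthant. Hence a non-constant ratio $\theta_c/\mathbb V[f]$ has no NU estimator on the non-constant models of $\mathcal S$. Remark 2 shows that a known bound on the output changes this.

### 4.2. Derivatives alone, expected cost, and dependent inputs

Theorem 4 gives three further limits of NU estimation.

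**Theorem 4.** *(i) Assume A1, and suppose that runs return the derivatives of all positive orders but not the model value. Then no nonzero linear index has an NU estimator on $\mathcal S$, or even on the models of $\mathcal S$ whose first derivatives are bounded by one.*

*(ii) Assume A1. Every NU estimator of $\theta_c$ on $\mathcal S$ satisfies, at every $f\in\mathcal S$ with $\theta_c(f)>0$,*

$$\mathbb E[R]\;\mathbb E\big[\widehat\Theta(f)^2\big]\ge\frac{\theta_c(f)^3}{8e\,c_D\,\mathbb V[f]}. \tag{4.9}$$

*(iii) Replace A1 by the assumption that $\mathbf X$ has a density on $\Omega=\mathbb R^d$, and let*

$$\mathrm{Sh}_j=\frac1d\sum_{w\subseteq D\setminus\{j\}}\binom{d-1}{|w|}^{-1}\big\|\mathbb E[f|\mathbf X_{w\cup\{j\}}]-\mathbb E[f|\mathbf X_w]\big\|^2. \tag{4.10}$$

*Then $\mathrm{Sh}_j$ has an NU estimator on $\mathcal S$ if and only if $X_j$ is independent of $\mathbf X_{\sim j}$.*

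**Proof.** See Appendix F. □

By (i), no unbiased modification of the kernels of [3] can exclude negative values while using derivatives alone. For a Shapley effect, $c_D=1/d$. Point (ii) then shows that a random budget cannot remove the factor $d$ without increasing the second moment.

## 5. Computational issues

### 5.1. Algorithm and computational cost

The optimal design for a Shapley effect is explicit.

**Algorithm 1.** *NU estimation of the Shapley matrix of $X_j$, that is, of $\sum_{v\ni j}\mathbb V[\mathbf f_v]/|v|$.*

- *Draw $k$ uniformly in $\{0,\dots,d-2\}$, then a uniform subset $w\subseteq D\setminus\{j\}$ of size $k$. Let $z=D\setminus(w\cup\{j\})$.*
- *Draw $\mathbf X^{(1)},\dots,\mathbf X^{(d)}$.*
- *Compute*

$$\overline{\boldsymbol\Delta}=\frac1d\sum_{i=1}^d\Big[\mathbf f\big(X_j^{(1)},\mathbf X_w^{(1)},\mathbf X_z^{(i)}\big)-\mathbf f\big(X_j^{(2)},\mathbf X_w^{(1)},\mathbf X_z^{(i)}\big)\Big].$$

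- *Return $\frac12\overline{\boldsymbol\Delta}\,\overline{\boldsymbol\Delta}^T$.*

Squaring an inner average usually creates a bias. With exactly $d$ inner terms, the diagonal products supply the omitted term $w=D\setminus\{j\}$ of (4.10), with its correct weight $1/d$. For one output, Jensen's inequality shows that the second moment is at most that of Jansen's total-effect estimator.

The design for the non-additive variance is equally simple. For $d=3$, writing $f^{abc}=f(X_1^{(a)},X_2^{(b)},X_3^{(c)})$, it gives

$$\theta_{>1}=\tfrac16\,\mathbb E\big[(f^{111}+f^{222}+f^{333}-f^{123}-f^{231}-f^{312})^2\big].$$

| Index | Coefficient $c_v$, $v\ne\emptyset$ | $N^*$ |
|---|---|---|
| Total effect of $\mathbf X_u$ | $\mathbb 1_{[v\cap u\ne\emptyset]}$ | $2$ |
| Total interaction of $\mathbf X_u$ | $\mathbb 1_{[v\supseteq u]}$ | $2^{\lvert u\rvert}$ |
| Shapley effect of $X_j$ | $\mathbb 1_{[j\in v]}/\lvert v\rvert$ | $2d$ |
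| Banzhaf effect of $X_j$ | $\mathbb 1_{[j\in v]}2^{1-\lvert v\rvert}$ | $2^d$ |
| Non-additive variance | $\mathbb 1_{[\lvert v\rvert>1]}$ | $2d$ |
| First-order effect of $\mathbf X_u$, $u\ne D$ | $\mathbb 1_{[v\subseteq u]}$ | $\infty$ |

Table 1: Minimal number of runs of an NU estimator of one non-normalized index under A1.

**Remark 2.** Suppose that $f$ takes values in $[0,1]$ and $\mathbb V[f]>0$. Draw $j$ uniformly, run Algorithm 1, and accept $j$ with probability $\overline\Delta^{\,2}$; repeat until acceptance. This is a Bernoulli race ([22]). One trial accepts $j$ with probability $2\,\mathrm{Sh}_j/d$. The result therefore equals $j$ with probability exactly $\mathrm{Sh}_j/\mathbb V[f]$, after $d^2/\mathbb V[f]$ runs on average. The frequencies over repeated races are unbiased for the normalized Shapley effects, are nonnegative, and sum to one.

### 5.2. Large samples

The cost $N^*$ need not be paid for every replication. Let $c$ be upward positive, let $B$ be the NU estimator of Lemma 1, and let $A$ be any unbiased quadratic pick-freeze estimator of $\theta_c$. By this we mean a quadratic form with bounded, possibly random, coefficients in the model values at $N_A$ non-adaptive points, each distributed as $\mathbf X$. Choose $K>0$ such that $|A|$ and $B$ are at most $K$ times the largest squared model value that they use.

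Let $f^{[i]}$ be $f$ clipped to $[-i^{1/4},i^{1/4}]$, and put $\pi_i=1/\log(i+2)$ and $b_i=2K\sqrt i/\pi_i$. Take independent copies $A_i$ and $B_i$. Independently, let $J_i$ equal $1/\pi_i$ with probability $\pi_i$, and zero otherwise. Starting from $T_0=0$, define

$$T_i=T_{i-1}+J_iB_i(f)+\mathbb 1_{[T_{i-1}\ge b_i]}\big(A_i(f^{[i]})-J_iB_i(f^{[i]})\big). \tag{5.11}$$

The last term is a control variate, used only when the running sum can absorb its most negative value. The runs of $B_i$ are performed only when $J_i\ne0$.

**Theorem 5.** *Assume A1–A2, and let $c$ be upward positive.*

*(i) The estimator $T_m/m$ is NU for every $m$, and its expected number of runs is at most $mN_A+o(m)$. It vanishes almost surely if $\theta_c(f)=0$.*

*(ii) If $\theta_c(f)>0$ and $\mathbb E|f(\mathbf X)|^{4+\delta}<\infty$ for some $\delta>0$, then*

$$\mathbb E\Big[\Big(\frac{T_m}m-\frac1m\sum_{i=1}^mA_i(f)\Big)^2\Big]=o(1/m), \tag{5.12}$$

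*and $\sqrt m\,(T_m/m-\theta_c)\xrightarrow{\mathcal D}\mathcal N(0,\mathbb V[A(f)])$.*

**Proof.** See Appendix G. □

The runs of $A$ may be shared between indices. With Goda's estimator [5] as $A$, all $d$ Shapley effects obtain NU estimators at an asymptotic cost of $d+1$ runs per replication.

## 6. Conclusion

For independent continuous inputs, a linear index has a nonnegative unbiased estimator exactly when its coefficients are upward positive. Its minimal fixed budget is attained by a squared contrast of model values, and derivatives cannot reduce that budget. For a single output with no known bound, conditions C1–C2 decide the existence question for every function of the variance components.

Three questions remain open. We have not determined when the estimators of nonlinear indices, including the Frobenius norms in Corollary 1, can have finite variance. For $\ell\ge3$, the constants in the two sides of (3.7) differ. Finally, Theorem 3 does not cover classes of models with known bounds.

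## Appendix A. Proof of Lemma 1

By independence and centering, $\mathbb E[\mathbf f_u(\mathbf X^a)\mathbf f_v(\mathbf X^b)^T]$ vanishes unless $u=v$ and $a_u=b_u$. This gives (2.4).

For point (i), relabeling places every design with at most $N$ points in $\{1,\dots,N\}^d$. The vectors $c(\lambda)$ with $\sum_a\lambda(a)^2=1$ then form a compact subset of the hyperplane $c_D=1$, so they generate a closed cone. If $c=\sum_{i=1}^kc(\lambda_i)$, draw $i$ uniformly and use the design $\sqrt k\,\lambda_i$.

For point (ii), $m_v(c(\lambda))$ is the sum of $\lambda(a)\lambda(b)$ over the pairs that agree exactly on $v$. Hence

$$\sum_v|m_v(c(\lambda))|\le\Big(\sum_a|\lambda(a)|\Big)^2\le N\sum_a\lambda(a)^2=Nc_D(\lambda).$$

The inequality extends to sums of such vectors.

For point (iii), we use a balanced factorial design, as for classical variance components. Let $\delta_i$ be the unit mass at $i$. For $w\subseteq D$, let $\lambda_w$ be the tensor product of $(\delta_1-\delta_2)/\sqrt2$ in the coordinates of $w$ and $q^{-1}\sum_{i=1}^q\delta_i$ in the others. Then $c_u(\lambda_w)=\mathbb 1_{[w\subseteq u]}q^{-|u\setminus w|}$. Möbius inversion gives

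$$c=\sum_w\beta_w\,c(\lambda_w),\qquad \beta_w=\sum_{z\subseteq w}(-1/q)^{|w\setminus z|}c_z.$$

If $c_w=0$, upward positivity gives $c_z=0$ for all $z\subseteq w$, so $\beta_w=0$. If $c_w>0$, then $\beta_w>0$ for large $q$. Thus $c\in\mathcal C_{q^d}$ for large $q$.

## Appendix B. Proof of Theorem 1

Lemma 1 gives (ii)⇒(iii), and (iii)⇒(i) is immediate. Assume (i).

*A finite family of models.* Cut each $\Omega_j$ into $q$ intervals of probability $1/q$. This gives cells $C_a$, with $a\in G=\{1,\dots,q\}^d$. Define a symmetric matrix $Q^0$ by $\theta_c(\sum_a\xi_a\mathbb 1_{C_a})=\xi^TQ^0\xi$.

Fix $u$, and let $\xi_a$ be a random sign that depends only on $a_u$, independently for different values of $a_u$. The expected variance of component $v$ of this model is $(q-1)^{|v|}/q^{|u|}$ for $\emptyset\ne v\subseteq u$, and zero otherwise. Therefore

$$\sum_{a,b}Q^0_{ab}\mathbb 1_{[a_u=b_u]}=\sum_{v\subseteq u}c_v\frac{(q-1)^{|v|}}{q^{|u|}}\longrightarrow c_u\quad(q\to\infty). \tag{B.1}$$

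Take smooth functions $\chi_a$ with compact support in the interior of $C_a$. Put $f_\xi=\sum_a\xi_a\chi_a$ and write $\theta_c(f_\xi)=\xi^TQ\xi$. By $L^2$ approximation, $Q$ can be made arbitrarily close to $Q^0$. A run of $f_\xi$ in $C_a$, including all derivatives, depends only on $\xi_a$.

For a finite set $Y\subset\mathbb R$, there is $\eta>0$ such that $\eta f_\xi\in\mathcal S_r$ for all $\xi\in Y^G$. For almost every seed, the map $\xi\mapsto\widehat\Theta(\eta f_\xi)$ on $Y^G$ is computed by a decision tree with nonnegative leaves that reads at most $N$ coordinates of $\xi$.

If $N=1$, take $Y=\{0,1\}$. The expected output is additive in $\xi$, so $Q$, and in the limit $Q^0$, is diagonal with nonnegative entries. Since $\theta_c(1)=0$, we obtain $Q^0=0$. By (B.1), $c=0\in\mathcal C_1$.

*Separation.* Now let $N\ge2$ and suppose that $c\notin\mathcal C_N$. As the cone is closed, there are real numbers $z_u$ such that

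$$\sum_uz_uc_u<0\le\sum_uz_uc_u(\lambda)$$

for all designs with at most $N$ points. Put $\Gamma_{ab}=\sum_uz_u\mathbb 1_{[a_u=b_u]}$. Every principal submatrix $\Gamma_T$ with $|T|\le N$ is positive semidefinite. By (B.1), we can choose $q$ and then the $\chi_a$ so that $\sum_{a,b}Q_{ab}\Gamma_{ab}<0$.

*A signed distribution.* For $T\subseteq G$ with $|T|\le N$, take a Gaussian vector with law $\mathcal N(0,\Gamma_T)$. Apply to each coordinate one fixed rounding map with finite range $Y$, and call the resulting law $P_T$. These laws are consistent under marginalization. For a sufficiently accurate rounding, their second moments $\Gamma'_{ab}$ still satisfy

$$\sum_{a,b}Q_{ab}\Gamma'_{ab}<0. \tag{B.2}$$

Let $\nu$ be the uniform law on $Y$, and define a signed measure on $Y^G$ by

$$P=\sum_{|T|\le N}\ \sum_{U\subseteq T}(-1)^{|T\setminus U|}\,P_U\otimes\nu^{G\setminus U}.$$

Consider its marginal on a set $T'$ with $|T'|\le N$. If $T\not\subseteq T'$, the inner terms cancel in pairs. The terms with $T\subseteq T'$ add up to $P_{T'}$ by Möbius inversion.

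Each leaf of a decision tree above fixes at most $N$ coordinates, so it has nonnegative $P$-mass. Thus $\sum_\xi P(\xi)\widehat\Theta(\eta f_\xi)\ge0$ for almost every seed. Taking expectations in this finite sum gives

$$0\le\sum_\xi P(\xi)\,\xi^TQ\xi=\sum_{a,b}Q_{ab}\Gamma'_{ab},$$

which contradicts (B.2).

## Appendix C. Proof of Theorem 2

For point (i), inclusion–exclusion gives

$$m_{z\cup w}=(-1)^{|u\setminus z|}\,\mathbb P(S=w),\qquad z\subseteq u,\ w\subseteq\bar u.$$

Hence $\sum_v|m_v|=2^{|u|}$ and $c_D=1/p$, so (3.5) gives $N^*\ge2^{|u|}p$.

Conversely, draw $w$ from the law of $S$ given $S\ne\bar u$; if $p=1$, take $w=\emptyset$. Let $\lambda$ be the tensor product of $(\delta_1-\delta_2)/\sqrt2$ in each coordinate of $u$, of $\delta_1$ in each coordinate of $w$, and of $p^{-1}\sum_{i=1}^p\delta_{(i,\dots,i)}$ on the block $\bar u\setminus w$. It has $2^{|u|}p$ points, and

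$$c_v(\lambda)=\mathbb 1_{[u\subseteq v]}\Big(\frac1p+\Big(1-\frac1p\Big)\mathbb 1_{[v\setminus u\subseteq w]}\Big).$$

Its mean over $w$ is $\mathbb 1_{[u\subseteq v]}\mathbb P(v\setminus u\subseteq S)$, as required.

The choice $S=\bar u$ gives $s_u^{sup}$, and a uniform subset gives the Banzhaf effect. For $\mathrm{Sh}_u$, order $\bar u$ and one extra symbol uniformly at random, and let $S$ be the set of elements preceding that symbol. Then $\mathbb P(w\subseteq S)=1/(|w|+1)$ and $p=d-|u|+1$. The case $u=\{j\}$ is Algorithm 1.

For point (ii), we have $m_D=1$ and

$$m_v=-\sum_{k=0}^{\ell-|v|}(-1)^k\binom{d-|v|}k=(-1)^{\ell-|v|+1}\binom{d-|v|-1}{\ell-|v|},\qquad|v|\le\ell.$$

The other coefficients vanish, so (3.5) gives the lower bound.

For the upper bound, we use Bush's orthogonal arrays [23]; see [24] for the use of orthogonal arrays in estimating first-order variances. Suppose that $\varphi_0,\dots,\varphi_d$ are linear forms on $\mathbb F_q^{\ell+1}$, any $\ell+1$ of which are independent. Identify $\mathbb F_q$ with $q$ labels. Give the label $(\varphi_1(y),\dots,\varphi_d(y))$ weight $+1$ if $\varphi_0(y)=0$, and weight $-1$ if $\varphi_0(y)=1$. This design has $2q^\ell$ points.

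If $|v|\le\ell$, each value of $a_v$ occurs equally often with both signs, so $c_v(\lambda)=0$. If $|v|>\ell$, then $a_v$ determines $y$, so $c_v(\lambda)=2q^\ell$. Hence $(L_\lambda f)^2/(2q^\ell)$ is unbiased for $\theta_{>\ell}$.

To obtain the forms, regard $y$ as a polynomial of degree at most $\ell$. Let $\varphi_0$ be its coefficient of degree $\ell$, and let the other forms be its values at $d$ distinct points. Counting roots shows that any $\ell+1$ of them are independent. The asymptotic statements follow because $q$ can be chosen with $q/d\to1$.

For point (iii), the lower bound in (3.7) equals $2d$ for $\ell=1$ and $2(d-1)^2$ for $\ell=2$. For $\ell=1$, give weight $+1$ to the labels $(i,\dots,i)$ and weight $-1$ to the labels $(i+1,\dots,i+d)$, with $i$ and all entries taken modulo $d$. The weights cancel in each coordinate, and two distinct labels agree in at most one coordinate. Thus $c_v(\lambda)=2d\,\mathbb 1_{[|v|>1]}$.

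For $\ell=2$ and $q=d-1$ a power of two, keep $\varphi_0$, and use the $q$ evaluations together with the coefficient of degree one. Any three of these forms are independent, because squaring is injective in characteristic two. The construction above gives $2(d-1)^2$ points.

## Appendix D. Proof of Theorem 3: necessity

We use the following comparison here and in Appendix F. Let $\widehat\Theta$ be NU on a class containing $f$. Let $F$ be a model in that class, either fixed or drawn from a finite family independently of the seed. Suppose that, on an event $\mathcal G$, the models $F$ and $f$ give the same answers at all points visited for $f$. The two executions coincide on $\mathcal G$, so nonnegativity gives

$$\mathbb E[\Theta(F)]\ge\mathbb E\big[\widehat\Theta(f)\mathbb 1_{\mathcal G}\big]. \tag{D.1}$$

Fix $s$. Choose smooth, compactly supported functions $h_j(x_j)$ with mean zero and variance one. Put $H_u=\prod_{j\in u}h_j$ and $f=\sum_{u\ne\emptyset}\sqrt{s_u}\,H_u$, so that $s(f)=s$.

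*Condition C1.* Fix $\delta>0$. Only countably many numbers have a positive probability of being the $j$th coordinate of a point visited for $f$. Choose two other numbers in $\Omega_j$ at which $h_j$ takes different values, and let $U_j$ be the union of two small closed intervals around them. Let $\psi_j$ and $\psi'_j$ be smooth nonnegative functions of mean one, supported in the two intervals respectively.

Let $\mathcal G$ be the event that no visited point has $x_j\in U_j$ for any $j$. For small enough intervals, dominated convergence and continuity give

$$\mathbb E[\widehat\Theta(f)\mathbb 1_{\mathcal G}]\ge\Phi(s)-\delta,\qquad \mathbb E[h_j(\psi_j-\psi_j')]\ne0.$$

Put $G_u=\prod_{j\in u}(\psi_j-\psi'_j)$, and define

$$\kappa=\min_{u\ne\emptyset}\frac{\mathbb E[H_uG_u]^2}{\|G_u\|^2}>0,\qquad \Lambda=\Big(\sum_u\sqrt{s_u}\Big)^2\prod_j\max(1,\|1-\psi_j\|^2).$$

As $\alpha$ varies, $\|\sqrt{s_u}H_u+\alpha G_u\|^2$ takes every value in $[(1-\kappa)s_u,\infty)$. Choose $0<\varepsilon\le\kappa/2$ such that $2^{-d-1}\kappa s_u/\varepsilon\ge\Lambda$ whenever $s_u>0$.

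Let $t$ satisfy (4.8), and call $u$ *deficient* if $t_u<(1-\kappa)s_u$. For such a set, $\varepsilon t_u^{sup}\ge\kappa s_u/2$, so some $v(u)\supseteq u$ has $t_{v(u)}\ge\Lambda$. The set $v(u)$ is not deficient, since $\Lambda\ge s_{v(u)}$.

For each deficient $u$, multiply the term $\sqrt{s_u}H_u$ of $f$ by $\prod_{j\in v(u)\setminus u}(1-\psi_j)$. These factors are centered, so the term moves to component $v(u)$. In the new model:

- the deficient components are zero;
- each receiving component $v$ has variance at most $\Lambda\le t_v$;
- every other component is unchanged and has $t_u\ge(1-\kappa)s_u$.

In each case, adding a suitable multiple of $G_u$ makes the variance of component $u$ exactly $t_u$. The resulting model $F\in\mathcal S$ has $s(F)=t$, and it equals $f$ on the open set $\{x_j\notin U_j\text{ for all }j\}$. By (D.1), $\Phi(t)\ge\Phi(s)-\delta$. This proves C1, and in particular that $\Phi$ is nondecreasing.

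*Condition C2.* Suppose that $\Phi(s)>0$. Choose an integer $k\ge1$ with $\beta=\mathbb E[\widehat\Theta(f)\mathbb 1_{[R\le k]}]>0$. Use the cells of Appendix B with $q\ge4k$. There are $q^{kd}$ lists of $k$ cells. For one of them, the event $\mathcal G$ that all visited points lie in the listed cells satisfies

$$\mathbb E[\widehat\Theta(f)\mathbb 1_{\mathcal G}]\ge\beta q^{-kd}.$$

Choose $\chi_j(x_j)\in\mathcal S$ with values in $[0,1]$, equal to one near the $j$th projections of these cells, and with $\mathbb E[\chi_j]\le2k/q$. For a function $h(x_j)\in\mathcal S$, put

$$M_jh=\chi_jh-(1-\chi_j)\frac{\mathbb E[\chi_jh]}{\mathbb E[1-\chi_j]}.$$

This function is centered and equals $h$ near those projections. Moreover, $\|M_jh\|\le4\|h\|_\infty\sqrt{k/q}$.

Let $t$ and $\tau$ be as in C2. For each $u$ with $s_u>0$, choose $v(u)\supseteq u$ with $t_{v(u)}\ge2^{-d}\tau$, and put

$$F=\sum_{u:\,s_u>0}\sqrt{s_u}\prod_{j\in u}M_jh_j\prod_{j\in v(u)\setminus u}M_j1.$$

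Then $F=f$ near the listed cells, and only the components $v(u)$ of $F$ can be nonzero. Also $\|F\|^2\le C/q$, where $C$ does not depend on $q$, $t$ or $\tau$. With $q=\lceil\max(4k,2^dC)/\tau\rceil$, we have $s(F)\le t$ componentwise. Monotonicity and (D.1) give

$$\Phi(t)\ge\Phi(s(F))\ge\beta q^{-kd}\ge\gamma\tau^{kd},$$

for a constant $\gamma>0$ that does not depend on $t$ or $\tau$.

## Appendix E. Proofs of sufficiency in Theorem 3 and of Corollary 1

In this appendix, a *statistic* is an estimator using a bounded number of model values, and models range over all those satisfying A2. The next lemma combines the polynomial approximation used for Bernoulli factories ([17; 18]) with the random choice of one term of a series ([25]).

**Lemma 2.** *Let $\Theta$ be a finite nonnegative functional, and let $B_1,B_2,\dots$ be nonnegative statistics with means $\beta_i(f)$. Suppose that:*

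*(a) if $\liminf_k\beta_i(g_k)\ge\beta_i(f)$ for all $i$, then $\liminf_k\Theta(g_k)\ge\Theta(f)$;*

*(b) some statistic $C_0$ with values in $[0,1]$ has a mean $W\le\Theta$ that is positive wherever $\Theta$ is positive.*

*Then $\Theta$ has an NU estimator using a uniformly bounded expected number of model values.*

**Proof.** Enumerate the statistics $\min(B_i/M,1)$, for integers $i,M\ge1$, as $C_1,C_2,\dots$ Let $p(f)=(\mathbb E[C_i])_{i\ge0}$, a point of the compact metrizable cube $[0,1]^{\mathbb N}$. Each $\beta_i$ is the supremum of its truncated means. By (a), $p(g_k)\to p(f)$ therefore implies $\liminf_k\Theta(g_k)\ge\Theta(f)$.

Define on the cube

$$\Psi(p)=\sup_{O\ni p,\ O\text{ open}}\ \inf\Big\{\frac{\Theta(g)}{W(g)}:\ W(g)>0,\ p(g)\in O\Big\}\in[1,\infty].$$

This function is lower semicontinuous. Since $W$ is a coordinate of $p$, we have $\Psi(p(f))=\Theta(f)/W(f)$ whenever $W(f)>0$.

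By Baire's theorem, $\Psi$ is the increasing limit of continuous functions $\Psi_k\ge1$, $k\ge1$. By the Stone–Weierstrass theorem, there are polynomials $P_k$, each in finitely many coordinates, with

$$|P_k-(\Psi_k-2^{-k})|<2^{-k-2}.$$

Put $P_0=0$. The polynomials $P_k-P_{k-1}$ are strictly positive on the cube, and their sum is $\Psi$.

In $P_k-P_{k-1}$, replace each power $p_i^\alpha$ by the average of the products of $\alpha$ distinct members of a sample of $m$ copies of $C_i$. Use independent samples for different $i$. The resulting statistic $U_k$ is unbiased for $(P_k-P_{k-1})(p(f))$. It differs from the value of this polynomial at the sample means by $O(1/m)$, uniformly in the data. Hence $U_k\ge0$ for a large enough $m=m_k$.

Choose probabilities $\pi_k>0$ for which the mean cost of $U_k$ is finite. Draw $k$ with these probabilities, and return $C_0U_k/\pi_k$ with an independent copy of $C_0$. If $W(f)>0$, its mean is $W(f)\Psi(p(f))=\Theta(f)$. If $W(f)=0$, it vanishes almost surely, and $\Theta(f)=0$. □

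*Sufficiency in Theorem 3.* We may assume that $\Phi$ is not identically zero. For $u\ne\emptyset$ and integers $k\ge1$, the index $s_u+s_u^{sup}/k$ is upward positive. Lemma 1 gives NU statistics for these indices, and we take them as the $B_i$.

Suppose that the hypothesis in (a) holds for a sequence of models. Given $\delta>0$, take $\varepsilon$ from C1 at $s=s(f)$, and fix $k\ge1/\varepsilon$. The variance components $t$ of these models eventually satisfy (4.8). This proves (a).

For (b), let $B'_u$ be an NU statistic for $s_u^{sup}$, and put $w_u=\mathbb E[\min(B'_u,1)]$. Then $w_u\le\min(s_u^{sup},1)$, and $w_u>0$ exactly when $s_u^{sup}>0$.

The vectors at which $\Phi$ is positive have finitely many possible supports $\mathcal U$. For each of them, take constants from C2, with $\gamma\le1$ and $K$ a positive integer. Apply C2 with $\tau=\min_{u\in\mathcal U}w_u$, or with $\tau=1$ if $\mathcal U$ is empty. For every $f$, we get

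$$\gamma\prod_{u\in\mathcal U}w_u(f)^K\le\Phi(s(f)),$$

the case $\tau=0$ being trivial. The left side is the mean of a product of independent statistics with values in $[0,1]$. It is positive when $s(f)$ has support $\mathcal U$. Averaging over the supports gives (b), and Lemma 2 applies.

*Proof of Corollary 1.* Lemma 1 and Theorem 1 give (i)⇒(ii)⇒(iii). If (iii) or (iv) holds, restriction to the models $(f,0,\dots,0)$ gives an NU estimator of $\theta_c$. For $v\supseteq u$, apply C2 with $\tau=1$ and with $s$ and $t$ the unit vectors at $u$ and $v$. This gives (i).

Finally, assume (i), and let $\widehat\Sigma$ be the positive semidefinite estimator of Lemma 1. Let $(M_i)$ be dense among the positive semidefinite matrices of Frobenius norm at most one. Then $\|\Sigma_c\|_F=\sup_i\mathrm{Tr}(M_i\Sigma_c)$. Lemma 2 applies with $B_i=\mathrm{Tr}(M_i\widehat\Sigma)$ and $C_0=\min(\mathrm{Tr}(\widehat\Sigma)/\sqrt n,1)$, which gives (iv).

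## Appendix F. Proof of Theorem 4

For $h>0$, let $\chi_i(y)=\chi(y/h-i)$, $i\in\mathbb Z$, be a smooth nonnegative partition of unity on $\mathbb R$, where $\chi$ has compact support in $(-1,1)$. Every point has a neighborhood meeting at most two of the supports, and $\int\chi_i=h$.

For point (i), suppose that an NU estimator exists. As $c\ne0$, the class contains a model $f$ with $\theta_c(f)>0$. Choose $k$ with $\beta=\mathbb E[\widehat\Theta(f)\mathbb 1_{[R\le k]}]>0$. With independent uniform signs $\xi_i$, put

$$\psi(y)=\sum_i\xi_i\int_0^y\chi_i,\qquad F=\psi\circ f.$$

Only finitely many signs matter. Also $F\in\mathcal S$ and $|\psi'|\le1$, so $F$ stays in the class.

For any $k$ points, with probability at least $4^{-k}$ we have $\psi'=1$ near the values of $f$ at these points. Then $F-f$ is locally constant near them, and all derivatives of positive order agree. By (D.1), $\mathbb E[\theta_c(F)]\ge4^{-k}\beta$.

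On the range of $f$, however, $\psi(y)$ is a sum of $O(1/h)$ independent centered terms bounded by $h$. Hence $\mathbb E[\theta_c(F)]\le\max_u|c_u|\,\mathbb E\|F\|^2=O(h)$. Letting $h\to0$ gives a contradiction.

For point (ii), Corollary 1 gives $c_D>0$. Fix a real number $k>0$. Cut each $\Omega_j$ into finitely many intervals of probability at most $h$, at numbers that are almost surely not coordinates of visited points. For each open cell, choose a smooth function $\zeta_a$ with values in $[0,1]$ and compact support in that cell. Let $\xi_a$ be independent, equal to $1$ with probability $k/(k+1)$ and to $-k$ otherwise. These variables have mean zero and variance $k$. Put

$$F=f_\emptyset+(f-f_\emptyset)\sum_a\xi_a\zeta_a.$$

We have $\mathbb E[s_D(F)]\le k\,\mathbb V[f]$. If $u\ne\emptyset$ and $j\notin u$, then

$$\mathbb E[s_u(F)]\le k\sum_a\big\|\mathbb E[(f-f_\emptyset)\zeta_a|\mathbf X_{\sim j}]\big\|^2\le kh\,\|f-f_\emptyset\|_\infty^2,$$

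because the conditional means of the $\zeta_a$ are at most $h$ and their sum is at most one.

Given at most $k$ cells, all their multipliers equal one with probability at least $(1+1/k)^{-k}\ge1/e$. Apply (D.1), let the interiors of the sets $\{\zeta_a=1\}$ exhaust the cells, and then let $h\to0$. We obtain

$$\mathbb E[\widehat\Theta(f)\mathbb 1_{[R\le k]}]\le e\,k\,c_D\mathbb V[f].$$

For $k=\theta_c/(2e\,c_D\mathbb V[f])$, the Cauchy–Schwarz and Markov inequalities give

$$\frac{\theta_c}2\le\mathbb E[\widehat\Theta(f)\mathbb 1_{[R>k]}]\le\Big(\mathbb E[\widehat\Theta(f)^2]\,\frac{\mathbb E[R]}k\Big)^{1/2},$$

which is (4.9).

For point (iii), suppose first that $X_j$ is independent of $\mathbf X_{\sim j}$. In Algorithm 1, draw the $d$ blocks $\mathbf X_z^{(i)}$ independently from their conditional law given $\mathbf X_w^{(1)}$. Given $w$, half the mean product of two distinct differences is the squared norm indexed by $w$ in (4.10). Half the mean square of one difference is the squared norm indexed by $D\setminus\{j\}$. These two kinds of terms have weights $1-1/d$ and $1/d$ in $\overline\Delta^{\,2}/2$. Averaging over $w$ gives (4.10).

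Otherwise, there is a smooth, compactly supported function $f(\mathbf x_{\sim j})$ for which $\mathbb E[f|X_j]$ is not constant. The term $w=\emptyset$ shows that $\mathrm{Sh}_j(f)>0$. Suppose that an NU estimator exists, and choose $k$ and $\beta$ as in point (i).

Let $(\zeta_a)$ be the product partition of unity of mesh $h$ in the variables $\mathbf x_{\sim j}$. Put $F=f\sum_a\xi_a\zeta_a$, with independent uniform signs. At most $2^dk$ signs affect $F$ near $k$ given points, so (D.1) gives

$$\mathbb E[\mathrm{Sh}_j(F)]\ge2^{-2^dk}\beta.$$

The term $w=D\setminus\{j\}$ of $\mathrm{Sh}_j(F)$ is zero, because $F$ does not depend on $x_j$. For any other $w$, the squared norm in (4.10) has mean at most

$$\sum_a\big\|\mathbb E[f\zeta_a|\mathbf X_{w\cup\{j\}}]\big\|^2\le\|f\|_\infty^2\,\mathbb E\Big[\sup_a\mathbb E[\zeta_a|\mathbf X_{w\cup\{j\}}]\Big].$$

Choose $i\notin w\cup\{j\}$. The supremum is at most the largest conditional probability that $X_i$ lies in an interval of length $2h$. The conditional law of $X_i$ has a density almost surely, so the bound tends to zero by dominated convergence. This is a contradiction.

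## Appendix G. Proof of Theorem 5

The control variate in (5.11) is at least $-K\sqrt i-K\sqrt i/\pi_i\ge-b_i$. Since $J_iB_i(f)\ge0$, induction gives $T_i\ge0$. Given the past, the control variate has mean zero, because $A$ and $B$ are both unbiased for $\theta_c(f^{[i]})$. Hence $\mathbb E[T_m]=m\theta_c(f)$.

If $B$ uses $N_B$ runs, the expected cost is at most $mN_A+N_B\sum_{i\le m}\pi_i=mN_A+o(m)$. If $\theta_c(f)=0$, every $B_i(f)$ vanishes almost surely. The control variate is then never used, and $T_m=0$. This proves point (i).

For point (ii), let $Y_i$ be the largest absolute model value at the points of $A_i$ and $B_i$. It has a finite moment of order $4+\delta$. Both $|A_i(f)-A_i(f^{[i]})|$ and $|B_i(f)-B_i(f^{[i]})|$ are at most $2KY_i^2\mathbb 1_{[Y_i>i^{1/4}]}$, so their second moments are $O(i^{-\delta/4})$.

The variables $Z_i=T_i-T_{i-1}-A_i(f)$ are martingale differences. Given the past, their second moments are $O(i^{-\delta/4}/\pi_i)$ when $T_{i-1}\ge b_i$, and $O(1/\pi_i)$ otherwise. It follows that $\mathbb V[T_i]=O(i\log(i+2))$.

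Since $\theta_c(f)>0$ and $b_i=o(i)$, Chebyshev's inequality gives $\mathbb P(T_{i-1}<b_i)=O(\log(i+2)/i)$. Therefore

$$\mathbb E[Z_i^2]=O\big(i^{-\delta/4}\log(i+2)+i^{-1}\log^2(i+2)\big)\longrightarrow0.$$

The left side of (5.12) equals $m^{-2}\sum_{i\le m}\mathbb E[Z_i^2]$, which is $o(1/m)$. The normal limit follows from the central limit theorem for the $A_i(f)$ and Slutsky's theorem.
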